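# The Optimal Asymptotic Variance for Computing Bayesian Means of Hölder Functions Using Biased Simulation

Claude

*Autonomous unpublished manuscript*

We study the estimation of $\alpha=E\{r(Z)\}$ with a computational budget $c$ when $r(z)$ is available only through independent simulation runs. A run of length $t$ has variance $(\sigma^2(z)+o(1))/t$ and bias $b(z)/t^\gamma+o(1/t^\gamma)$, with uniform remainders. Suppose that $Z$ is uniform on $[0,1]^d$, that $r$ is Hölder of order $s>0$, that $\sigma$ is Riemann integrable and bounded away from zero, and that the normalized noise has a bounded moment of order above two. For $\gamma>1/2$, we prove that the minimax mean squared error over all adaptive procedures is asymptotic to $(2L+1)^2[E\{\sigma(Z)\}]^2/c$. The integer $L$ is an explicit function of $\gamma$, $s$, $d$, and the smoothness of the bias remainder. We construct an asymptotically normal estimator that attains this bound without knowing $b$ or $\sigma$ and without coupling runs. For $\gamma\le1/2$, no procedure attains the rate $c^{-1/2}$ on every problem in the class. Finally, for $\gamma>1/2$ and square-integrable bias coefficients, we remove the bias term from the general convergence rate theorem of Andradóttir and Glynn.

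**Key Words and Phrases:** Bayesian simulation, nested simulation, bias, multilevel estimation, asymptotic efficiency, minimax lower bound

## 1. INTRODUCTION

Consider a planner who needs the long-run average delay in a service system whose arrival and service parameters are known only through a posterior distribution. For a given parameter vector $z$, the long-run delay $r(z)$ can be approximated by simulating the system for $t$ time units. The result is noisy, and it is biased because the simulation does not start in steady state. The planner must divide a budget $c$ among parameter values and run lengths in order to estimate

$$\alpha=E\{r(Z)\}.$$

Andradóttir and Glynn (2016) analyze this problem when a run of length $t$ has variance of order $1/t$ and bias of order $1/t^\gamma$. Their estimators are weighted averages of about $c^\delta$ runs of equal length. Their general result (Theorem 5.4) shows that the error has three components: noise of order $c^{-1/2}$, bias of order $c^{-\gamma(1-\delta)}$, and the error of the outer integration rule. They obtain the canonical rate $c^{-1/2}$ with low-discrepancy points when $\gamma>1$, and with Simpson's rule when $\gamma\ge4/7$, $d=1$, and $r$ has four continuous derivatives. When the bias is negligible, the asymptotic variances are $E\{\sigma^2(Z)\}$ and $10E\{\sigma^2(Z)\}/9$, respectively.

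Other methods lose a logarithmic factor or need more structure. Multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), applied to independent runs with $\gamma\ge1/2$, has error $O(c^{-1/2}\log c)$. A bias expansion of all orders reduces the factor to $\sqrt{\log c}$ (Lemaire and Pagès, 2017). Antithetic constructions reach $c^{-1/2}$ when the inner estimator is a smooth function of sample means (Bujok, Hambly, and Reisinger, 2015; Blanchet, Glynn, and Pei, 2019). Kernel methods exploit smoothness, but use unbiased inner observations or a smooth inner integrand (Wang, Wang, and Zhang, 2024; Chen, Naslidnyk, and Briol, 2025).

Optimality has been studied in neighboring models. For unbiased noisy evaluations of a Hölder function, adaptive stratification attains the variance $[E\{\sigma(Z)\}]^2/c$ (Carpentier and Munos, 2012). Lam, Zhang, and Zhang (2019) optimize constants over weighted averages of biased runs, with no outer integral. Nguyen (2027) proves lower bounds for adaptive nested estimation of convex functionals from unbiased observations. We know of no earlier work that identifies the optimal variance for the problem above.

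In this paper, we find that variance. Let $Z$ be uniform on $[0,1]^d$, let $r$ be Hölder of order $s>0$, and let the remainder in the bias expansion be Hölder of order $q\ge0$. The case $q=0$ asks only for a uniform bound on the remainder. Define

$$\tau_0=\frac{2s}{2s+d},\qquad \tau_j=\frac{2q+2\gamma d\,\tau_{j-1}}{2q+d},\qquad L=\min\{j\ge0:2\gamma\tau_j\ge1\}.\tag{1}$$

Under the conditions of Assumption 3.1, and for $\gamma>1/2$, the minimax mean squared error $R(c)$ satisfies

$$\lim_{c\to\infty}cR(c)=(2L+1)^2\,[E\{\sigma(Z)\}]^2.\tag{2}$$

For $\gamma\le1/2$, the limit is infinite. Thus any positive smoothness, in any dimension, yields the canonical rate exactly when $\gamma>1/2$. The optimal variance is a step function of the smoothness, and (2) also holds at the jumps. For example, if $\gamma=1$, $q=0$, and $r$ is Lipschitz, then $(2L+1)^2$ equals $1$ for $d\le2$, $9$ for $3\le d\le6$, and $25$ for $7\le d\le14$.

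Several ingredients are classical: telescoping over levels, Richardson extrapolation, interpolants as control variates (Bakhvalov, 1959), and the allocation of Neyman (1934). Comparing one long run with an average of short ones is suggested by the antithetic constructions above, although our runs are independent. The lower bound is local in the sense of Hájek (1972), and its proof follows the idea of Elfving's (1952) duality for optimal designs. What is new is the sequence of levels (1), the matching least favorable perturbation, and the resulting identity (2).

The paper proceeds as follows. Section 2 explains (1) and (2) informally. Section 3 constructs an efficient estimator, and Section 4 proves the lower bound. Section 5 treats general integration rules, and Section 6 concludes.

## 2. HEURISTIC ARGUMENTS

This section is motivation only and is not used in the proofs. Suppose that $\sigma$ is constant.

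With runs of length $t$, we can visit $c/t$ points. An interpolant on that many points approximates $r$ with squared error $(c/t)^{-2s/d}$. If we use it as a control variate, this error is negligible next to the noise variance $\sigma^2/t$ as long as $t\ll c^{\tau_0}$. When runs of length $c^{\tau_0}$ have negligible bias, we are done, and $L=0$.

Otherwise we must estimate the change in mean between a short length $t$ and a long length $T$. At a single point, compare one run of length $T$ with the average of $T/t$ runs of length $t$. This costs $2T$ and has noise variance $2\sigma^2/T$. The mean of the difference has size $t^{-\gamma}$ and can be interpolated with squared error $t^{-2\gamma}(c/T)^{-2q/d}$. Equating this with $1/T$ gives the recursion in (1).

The product of cost and variance is $\sigma^2$ at the first level and $4\sigma^2$ at each of the $L$ corrections. Under the best division of the budget, the square roots of these products add, giving $(2L+1)\sigma$.

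For the lower bound, shift the mean output by $\theta,3\theta,\dots,(2L+1)\theta$ on successive ranges of run lengths. This moves $\alpha$ by $(2L+1)\theta$. A long run concentrates effort in one place, where a small local irregularity can hide all of the shift except $\pm\theta$. Hence $\theta$ cannot be estimated with variance below $\sigma^2/c$.

## 3. AN EFFICIENT ESTIMATOR

In this section and the next, $Z$ is uniform on $[0,1]^d$. If the parameter of interest is a known function of a uniform vector, our conditions apply after composition with that function. Budgets and run lengths are positive integers. A run of length $t$ at $z$ costs $t$ and returns $\hat r_t(z)$, which is independent of the past given $(z,t)$. Only simulation effort is charged. Put

$$r_t(z)=E\{\hat r_t(z)\},\qquad Y_t(z)=\sqrt t\,[\hat r_t(z)-r_t(z)].$$

All functions and output distributions are Borel in $z$. Let $\|f\|_0=\sup|f|$. For $a>0$, let $\|f\|_a$ be the Hölder norm: the largest supremum norm of a derivative of order at most $k=\lceil a\rceil-1$, plus the largest $(a-k)$-Hölder constant of a derivative of order $k$.

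Fix $s,\gamma,H>0$, $q\ge0$, $p\in(2,3]$, and $H'\ge2$. Fix a Riemann integrable function $\sigma$ with $\inf\sigma>0$, and write $\bar\sigma=\int\sigma$. Finally, fix a positive nonincreasing function $\epsilon$ on $[1,\infty)$ such that $\epsilon(t)\to0$ and $t^a\epsilon(t)\to\infty$ for every $a>0$. Let $\mathcal P$ be the class of problems satisfying the following.

**ASSUMPTION 3.1.** *For all $t$ and $z$:*

*(i) $\|r\|_s\le H$.*

*(ii) $r_t=r+b/t^\gamma+e_t$, where $b$ is an arbitrary function and $\|e_t\|_q\le\epsilon(t)/t^\gamma$.*

*(iii) $|E\{Y_t(z)^2\}-\sigma^2(z)|\le\epsilon(t)$ and $E\{|Y_t(z)|^p\}\le H'\sigma(z)^p$.*

With $q=0$, parts (ii) and (iii) correspond to parts (i)–(iii) of Assumption 5.2 of Andradóttir and Glynn (2016), with their remainder coefficient $e(z)$ bounded. Every function tending to zero is eventually dominated by an admissible $\epsilon$. Our estimator uses only run lengths that tend to infinity, so for this section the conditions are needed only for large $t$.

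For the rest of this section, $\gamma>1/2$. By (1), $\tau_j$ is a convex combination of $1$ and $2\gamma\tau_{j-1}$, with positive weight on the latter. Hence $2\gamma\tau_{j-1}<1$ implies $2\gamma\tau_{j-1}\le\tau_j<1$. It follows that $L<\infty$ and $0<\tau_0<\dots<\tau_L<1$. Put $K=2L+1$, and note that (1) is equivalent to

$$\tau_0=(1-\tau_0)\frac{2s}{d},\qquad \tau_j=2\gamma\tau_{j-1}+(1-\tau_j)\frac{2q}{d}.\tag{3}$$

All constants $C$ and all limits in this section are uniform over $\mathcal P$.

### 3.1. Construction

We first remove $b$ at no first-order cost. For $t\ge2$, let $t'=\lfloor\sqrt t\rfloor$ and $w=[(t/t')^\gamma-1]^{-1}$. Using two independent runs, form

$$\tilde r_t(z)=(1+w)\hat r_t(z)-w\,\hat r_{t'}(z).$$

**LEMMA 3.1.** *As $t\to\infty$, the cost of $\tilde r_t(z)$ is asymptotic to $t$. Its mean is $r(z)+\tilde e_t(z)$, where $\|\tilde e_t\|_q\le C\epsilon(t')/t^\gamma$. Uniformly in $z$, $t\operatorname{Var}\{\tilde r_t(z)\}\to\sigma^2(z)$, and the centered $p$th absolute moment of $\sqrt t\,\tilde r_t(z)$ is bounded.*

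**Proof:** Since $w/(t')^\gamma=(1+w)/t^\gamma$, the terms in $b$ cancel, and $\tilde e_t=(1+w)e_t-we_{t'}$ has the stated norm. The normalized noise is $(1+w)Y_t-w\sqrt{t/t'}\,Y_{t'}$. Because $\gamma>1/2$, both $w$ and $w\sqrt{t/t'}$ tend to zero. Part (iii) of Assumption 3.1 gives the remaining claims. □

Choose integers $\omega=\omega(c)\to\infty$ with $\omega=O(\log c)$ such that, with $\omega_j=\omega^{2(4\gamma)^j}$,

$$c^{1/2-\gamma\tau_L}\,\omega_L^\gamma\,\epsilon(c^{\tau_0/3})\to0.\tag{4}$$

This is possible because $2\gamma\tau_L\ge1$. If that inequality is strict, $\omega=\lceil\log c\rceil$ works for every $\epsilon$. For $0\le j\le L$, set

$$t_j=\lceil c^{\tau_j}/\omega_j\rceil,\qquad n_j=\lceil c^{(1-\tau_j)/d}\rceil.$$

Define $D_0(z)=\tilde r_{t_0}(z)$. For $j\ge1$, let $D_j(z)$ be $\tilde r_{t_j}(z)$ minus the average of $\lceil t_j/t_{j-1}\rceil$ copies of $\tilde r_{t_{j-1}}(z)$, with all runs independent. The means $\Delta_j(z)=E\{D_j(z)\}$ are

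$$\Delta_0=r+\tilde e_{t_0},\qquad \Delta_j=\tilde e_{t_j}-\tilde e_{t_{j-1}}\quad(j\ge1).$$

Put $\nu_0=1$ and $\nu_j=2$ for $j\ge1$, so that $\sum_j\nu_j=K$. Since $t_j/t_{j-1}\to\infty$, the cost $\Gamma_j$ of $D_j$ satisfies $\Gamma_j\sim\nu_jt_j$. Moreover, uniformly in $z$,

$$t_j\operatorname{Var}\{D_j(z)\}\to\nu_j\sigma^2(z),\qquad E\{|\sqrt{t_j}\,[D_j(z)-\Delta_j(z)]|^p\}\le C.\tag{5}$$

This follows from Lemma 3.1 and the Marcinkiewicz–Zygmund bound $E|k^{-1/2}\sum_{i\le k}X_i|^p\le C_pE|X_1|^p$ for centered i.i.d. variables (Petrov, 1995).

The estimator has three stages, each using fresh runs.

*Stage 1 (control variates).* Divide $[0,1]^d$ into $n^d$ equal cubes. On each cube, let $I_n$ be tensor-product Lagrange interpolation of coordinate degree $\lceil\max(s,q)\rceil$ at a fixed, rescaled set of nodes. Each value $I_nf(z)$ is a combination of boundedly many nodal values with bounded coefficients. By Taylor's theorem,

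$$\|f-I_nf\|_0\le Cn^{-a}\|f\|_a,\qquad a\in\{0,s,q\}.\tag{6}$$

At every node of $I_{n_j}$, average $\omega$ copies of $D_j$. Let $P_j$ be the interpolant of these averages.

*Stage 2 (sampling density).* Divide $[0,1]^d$ into $\omega^d$ equal cubes. At each center $x$, make $N=\lceil\sqrt c\,\rceil$ pairs of runs of length $\omega$. Let $\hat v(x)$ be the average over these pairs of $\omega/2$ times the squared difference. On that cube, let $\hat\sigma$ equal $\sqrt{\hat v(x)}$, truncated to $[1/\omega,\omega]$. Put $S=\int\hat\sigma$ and $\pi=\hat\sigma/S$.

*Stage 3 (estimation).* Let $c_0$ be the cost of the first two stages, and let $m_j=\lfloor\nu_j(c-c_0)/(K\Gamma_j)\rfloor$. Draw independent points $Z_{ji}$, $1\le i\le m_j$, with density $\pi$. Generate one copy $D_{ji}$ of $D_j(Z_{ji})$ at each, and return

$$\hat\alpha(c)=\sum_{j=0}^L\left[\int P_j+\frac1{m_j}\sum_{i=1}^{m_j}\frac{D_{ji}-P_j(Z_{ji})}{\pi(Z_{ji})}\right].\tag{7}$$

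Stage 1 costs $O(\sum_jn_j^d\,\omega t_j)=O(c/\omega)$, and Stage 2 costs $2\omega^{d+1}N$. Thus $c_0=o(c)$. For large $c$, the total cost is at most $c$, and

$$m_jt_j\sim c/K.\tag{8}$$

### 3.2. Theoretical results

The following two lemmas show that the preliminary stages are accurate enough.

**LEMMA 3.2.** *For $0\le j\le L$, we have $t_j\sup_zE\{[P_j(z)-\Delta_j(z)]^2\}\to0$.*

**Proof:** By (5), $t_j\operatorname{Var}\{P_j(z)\}\le C/\omega$. Also $E\{P_j\}=I_{n_j}\Delta_j$. Lemma 3.1, (3), and (6) give

$$t_0\|\Delta_0-I_{n_0}\Delta_0\|_0^2\le C\left(t_0n_0^{-2s}+t_0^{1-2\gamma}\right)\le C\left(\omega_0^{-1}+t_0^{1-2\gamma}\right)\to0.$$

For $j\ge1$, the same facts give

$$t_j\|\Delta_j-I_{n_j}\Delta_j\|_0^2\le Ct_jn_j^{-2q}t_{j-1}^{-2\gamma}\le C\omega_{j-1}^{2\gamma}/\omega_j=C\omega_j^{-1/2}\to0.\qquad□$$

**LEMMA 3.3.** *There are events $\mathcal E_c$, determined by Stage 2, with $\omega^2P\{\mathcal E_c^{\,\mathsf c}\}\to0$ and the following property. Uniformly on $\mathcal E_c$, we have $S\to\bar\sigma$, $\int\sigma^2/\pi\to\bar\sigma^2$, and $\|1/\pi\|_0\le C$. Consequently, $E\{\|1/\pi\|_0\}\le C$ and $E\{\int\sigma^2/\pi\}\to\bar\sigma^2$.*

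**Proof:** For independent centered variables and $1\le a\le2$, we have $E|\sum X_i|^a\le2\sum E|X_i|^a$ (von Bahr and Esseen, 1965). Taking $a=p/2$ gives

$$E\{|\hat v(x)-E\{Y_\omega(x)^2\}|^{p/2}\}\le CN^{1-p/2}.$$

Let $\mathcal E_c$ be the event that $|\hat v(x)-E\{Y_\omega(x)^2\}|\le1/\omega$ at every center. Its complement has probability at most $C\omega^{d+p/2}N^{1-p/2}$, which decays like a power of $c$.

On $\mathcal E_c$, we have $|\hat v(x)-\sigma^2(x)|\le1/\omega+\epsilon(\omega)$. Hence, for large $c$, the truncation is inactive and $\hat\sigma$ is uniformly within $o(1)$ of the step function that takes the value $\sigma(x)$ on each cube. This step function lies between $\inf\sigma$ and $\sup\sigma$. It converges to $\sigma$ almost everywhere, because $\sigma$ is Riemann integrable. Bounded convergence proves the claims on $\mathcal E_c$. The last two claims follow because $1/\pi\le\omega^2$ always. □

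We can now state the main result of this section.

**THEOREM 3.4.** *Suppose that $\gamma>1/2$. Uniformly over the problems satisfying Assumption 3.1, as $c\to\infty$,*

$$cE\{[\hat\alpha(c)-\alpha]^2\}\to K^2\bar\sigma^2\qquad\text{and}\qquad\sqrt c\,[\hat\alpha(c)-\alpha]\Rightarrow N(0,K^2\bar\sigma^2).$$

*Moreover, $\sqrt c\,[\hat\alpha(c)-\alpha]/(KS)\Rightarrow N(0,1)$.*

**Proof:** Since $\sum_j\Delta_j=r+\tilde e_{t_L}$, we can split the error into noise, bias, and outer integration error, $\hat\alpha(c)-\alpha=\hat\alpha_1+\hat\alpha_2+\hat\alpha_3$, where

$$\hat\alpha_1=\sum_j\frac1{m_j}\sum_i\frac{D_{ji}-\Delta_j(Z_{ji})}{\pi(Z_{ji})},\qquad\hat\alpha_2=\int\tilde e_{t_L},$$

$$\hat\alpha_3=\sum_j\left[\frac1{m_j}\sum_i\frac{(\Delta_j-P_j)(Z_{ji})}{\pi(Z_{ji})}-\int(\Delta_j-P_j)\right].$$

For large $c$, we have $\lfloor\sqrt{t_L}\rfloor\ge c^{\tau_0/3}$. Thus Lemma 3.1 and (4) give $\sqrt c\,\hat\alpha_2\to0$.

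Given Stages 1 and 2, the bracketed terms in $\hat\alpha_3$ are independent and centered. Also, $P_j$ is independent of $\pi$. By (8) and Lemmas 3.2 and 3.3,

$$cE\{\hat\alpha_3^2\}\le\sum_j\frac c{m_j}\,E\left\{\int(\Delta_j-P_j)^2\right\}E\{\|1/\pi\|_0\}\to0.$$

Given Stages 1 and 2, $\sqrt c\,\hat\alpha_1$ is a sum of independent centered terms. By (5), (8), and $\inf\sigma>0$, its conditional variance is

$$\sum_j\frac c{m_jt_j}\int\frac{t_j\operatorname{Var}\{D_j(z)\}}{\pi(z)}\,dz=(1+o(1))K^2\int\frac{\sigma^2}{\pi},$$

with a deterministic bound on the $o(1)$ term. Lemma 3.3 now gives the limit of the mean squared error.

On $\mathcal E_c$, the conditional variance tends uniformly to $K^2\bar\sigma^2$. By (5) and (8), the sum of the conditional $p$th absolute moments of the terms is at most

$$C\sum_jm_j\left(\frac c{m_j^2t_j}\right)^{p/2}\le C\sum_jm_j^{1-p/2}\to0.$$

Lyapunov's central limit theorem applies along every sequence of problems and of preliminary outcomes in $\mathcal E_c$. Since $P\{\mathcal E_c\}\to1$, the second limit follows. The third follows from $S\to\bar\sigma$ in probability. □

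**Remark 3.5.** The estimator uses $d$, $s$, $q$, and $\gamma$. It uses $\epsilon$ only when $2\gamma\tau_L=1$, and it never uses $b$, $\sigma$, $H$, or $H'$. The last limit in Theorem 3.4 gives an asymptotically exact confidence interval.

**Remark 3.6.** When $q=0$,

$$L=\left\lceil\frac{\log(1+d/(2s))}{\log(2\gamma)}\right\rceil-1.$$

Take $d=1$ and $s=4$, the setting of Simpson's rule. Under Assumption 3.1, the canonical rate then holds for every $\gamma>1/2$, rather than for $\gamma\ge4/7$. For $\gamma\ge9/16$ we have $K=1$, and the variance is $\bar\sigma^2\le E\{\sigma^2(Z)\}$, rather than $10E\{\sigma^2(Z)\}/9$. Smoothness of the remainder can also reduce $K$. For $\gamma=s=1$ and $d\in\{7,8\}$, passing from $q=0$ to $q=1$ reduces the variance from $25\bar\sigma^2$ to $9\bar\sigma^2$.

## 4. THE LOWER BOUND

We now show that the variance in Theorem 3.4 cannot be reduced. Gaussian problems with $b=0$ suffice for this, even if the procedure knows $\sigma$ and sees the whole path of every run.

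Let $\mathcal B$ be the Banach space of pairs $f=(r,(e_t)_{t\ge1})$ with finite norm

$$\|f\|_{\mathcal B}=\max\left\{\|r\|_s/H,\ \sup_t\,t^\gamma\|e_t\|_q/\epsilon(t)\right\},$$

and let $\mathcal G$ be its closed unit ball. For $f\in\mathcal B$, put $r_t=r+e_t$ and $\alpha_f=\int r$. A run at $z$ produces the outputs

$$X_u=u\,r_u(z)-(u-1)r_{u-1}(z)+\sigma(z)G_u,\qquad u=1,2,\dots,$$

with the middle term omitted for $u=1$. Here the $G_u$ are standard normal, independent within and across runs. We call $u$ the *age* of the output. The average $\hat r_t(z)=t^{-1}\sum_{u\le t}X_u$ has mean $r_t(z)$ and variance $\sigma^2(z)/t$. A standard normal variable $G$ has $E|G|^p\le2$, so every $f\in\mathcal G$ defines a problem in $\mathcal P$.

A *procedure* with budget $c$ takes $c$ steps. At each step it either starts a run at a point of its choice or continues an earlier run, and it observes one more output. Its choices and its final estimate $\check\alpha(c)$ are measurable functions of the outputs seen so far and an independent random seed. This includes every method that adaptively chooses points and run lengths with total length at most $c$. It also allows deleting initial outputs and reusing parts of a run.

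### 4.1. A least favorable perturbation

Let $\gamma>1/2$. If $L\ge1$, choose $0<\upsilon_0<\dots<\upsilon_{L-1}<1$ such that

$$\upsilon_0>(1-\upsilon_0)\frac{2s}d,\qquad\upsilon_j>2\gamma\upsilon_{j-1}+(1-\upsilon_j)\frac{2q}d\quad(1\le j<L),\qquad2\gamma\upsilon_{L-1}<1.\tag{9}$$

Such numbers are obtained by adding a small positive constant to the initial value and to each step of the recursion (1). The last inequality survives because $2\gamma\tau_{L-1}<1$. Below, sums over $j$ run from $0$ to $L-1$ unless indicated, and they are empty if $L=0$.

Fix a small $\eta>0$. Put $T_j=c^{\upsilon_j}$, $\chi_{-1}\equiv1$, and

$$\chi_j(t)=\min\left\{1,\max\left\{0,\frac{\log(t/T_j)}{\eta\log c}\right\}\right\}.$$

Thus $\chi_j$ vanishes for $t\le T_j$ and equals one for $t\ge T_jc^\eta$.

Let $\psi\ge0$ be a smooth function with compact support in $(-1,1)^d$ whose integer translates sum to one. Define

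$$M_j=\lceil(c^{1+\eta}/T_j)^{1/d}\rceil,\qquad\psi_{jk}(z)=\psi(M_jz-k),\quad k\in\{0,\dots,M_j\}^d.$$

For each $j$, these functions sum to one on $[0,1]^d$, at most $2^d$ of them are positive at any point, and each has integral at most $M_j^{-d}$.

Fix a smooth function $\varphi$ with $0\le\varphi\le\sigma$ and $\int\varphi>0$. For a vector $x=(\theta,(\xi_{jk}))$, put $U_j=\sum_k\xi_{jk}\psi_{jk}$ and

$$h_t^x=\varphi\left[\theta\Big(1+2\sum_j\chi_j(t)\Big)+\sum_jU_j\,\chi_{j-1}(t)\right],\qquad h_\infty^x=\varphi\Big[K\theta+\sum_jU_j\Big].$$

Let $f^x=(h^x_\infty,(h_t^x-h_\infty^x)_{t\ge1})\in\mathcal B$. Adding $f^x$ to a problem adds $h^x_t$ to $r_t$ and $h^x_\infty$ to $r$. We give $x$ a prior distribution with independent coordinates,

$$\theta\sim N(0,c^{\eta-1}),\qquad\xi_{jk}\sim N(0,c^\eta/T_j).$$

**LEMMA 4.1.** *If $\eta$ is small enough, then $\|f^x\|_{\mathcal B}\to0$ in prior probability as $c\to\infty$.*

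**Proof:** There are $O(c^{1+\eta})$ coordinates. So, with probability tending to one, $|\theta|\le c^{\eta-1/2}$ and $|\xi_{jk}|\le c^\eta T_j^{-1/2}$ for all $j,k$. On this event, scaling and bounded overlap give

$$\|\varphi U_j\|_a\le CM_j^a\,c^\eta\,T_j^{-1/2},\qquad a\in\{s,q\}.$$

Hence

$$\|h^x_\infty\|_s\le Cc^{\eta-1/2}+C\sum_jc^{(1-\upsilon_j)s/d-\upsilon_j/2+O(\eta)}.$$

If $L=0$, then $h_t^x=h_\infty^x$ and we are done. Otherwise,

$$h_t^x-h^x_\infty=2\theta\varphi\sum_j[\chi_j(t)-1]+\sum_{j=1}^{L-1}\varphi U_j[\chi_{j-1}(t)-1].$$

Since $\chi_j(t)-1$ vanishes for $t\ge T_jc^\eta$,

$$\sup_tt^\gamma\|h_t^x-h^x_\infty\|_q\le Cc^{\gamma\upsilon_{L-1}-1/2+O(\eta)}+C\sum_{j=1}^{L-1}c^{\gamma\upsilon_{j-1}+(1-\upsilon_j)q/d-\upsilon_j/2+O(\eta)}.$$

By (9), all exponents in these two bounds are negative for small $\eta$. If also $\upsilon_{L-1}+\eta<1$, then $h^x_t=h^x_\infty$ for $t\ge c$. Therefore $\|f^x\|_{\mathcal B}\le Cc^{-a}/\epsilon(c)$ for some $a>0$, and this tends to zero. □

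The next lemma is the central step. It holds for every outcome of the experiment, so adaptation cannot help.

**LEMMA 4.2.** *Fix $f^0\in\mathcal B$, and apply any procedure to $f=f^0+f^x$, with $x$ drawn from the prior. Given the seed and the outputs, $\alpha_f$ is normal with variance at least $V_c$. Here $V_c$ is deterministic, does not depend on the procedure, and satisfies $cV_c\to K^2(\int\varphi)^2$.*

**Proof:** Let $z_i$ and $u_i$ be the location and age of the $i$th output, and write

$$\dot h_u^x=h_u^x+(u-1)(h^x_u-h^x_{u-1}),\qquad\dot h_1^x=h_1^x.$$

Given $x$, the seed, and the earlier outputs, the $i$th output is normal with variance $\sigma^2(z_i)$. Its mean is a known number plus $\dot h^x_{u_i}(z_i)$, which is linear in $x$. The likelihood is the product of these normal densities, and $z_i,u_i$ are determined by the data. Hence the posterior distribution of $x$ is normal, with precision matrix $Q$ given by

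$$x^\top Qx=c^{1-\eta}\theta^2+\sum_{j,k}c^{-\eta}T_j\xi_{jk}^2+\sum_{i=1}^c\frac{[\dot h^x_{u_i}(z_i)]^2}{\sigma^2(z_i)}.\tag{10}$$

The quantity $\alpha_f=\alpha_{f^0}+\int h^x_\infty$ is affine in $x$. By the Cauchy–Schwarz inequality, its posterior variance is at least

$$\Big(\int h_\infty^v\Big)^2\Big/\,v^\top Qv\tag{11}$$

for every vector $v\ne0$. We may choose $v$ after seeing the data.

Let $\mathcal I_j$ be the set of $k$ such that $\psi_{jk}(z_i)>0$ for more than $T_j$ indices $i$. Put $A_j=\sum_{k\in\mathcal I_j}\psi_{jk}$. Counting outputs gives

$$|\mathcal I_j|\le2^dc/T_j,\qquad0\le A_j\le1,\qquad\int A_j\le2^dc^{-\eta}.\tag{12}$$

Take $v$ to have $\theta=1$, $\xi_{jk}=-2$ for $k\in\mathcal I_j$, and $\xi_{jk}=0$ otherwise. Then

$$h_t^v=\varphi\Big[1+2\sum_j\big(\chi_j(t)-A_j\chi_{j-1}(t)\big)\Big],\qquad\int h^v_\infty=K\int\varphi+O(c^{-\eta}).\tag{13}$$

Consider an observed output with location $z$ and age $u$. Let $l$ be the number of $j$ with $T_j<u$. The run containing this output has produced at least $u$ outputs at $z$. So for $j<l$, every $k$ with $\psi_{jk}(z)>0$ belongs to $\mathcal I_j$, and therefore $A_j(z)=1$. For $j\ge l$, we have $\chi_j(u)=0$. The sum in (13) thus telescopes. With $A_L=0$, we obtain

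$$h_u^v(z)=\varphi(z)\big[2(1-A_l(z))\chi_{l-1}(u)-1\big],$$

so $|h_u^v(z)|\le\varphi(z)$.

For $u\ge2$, we also have $(u-1)|\chi_j(u)-\chi_j(u-1)|\le1/(\eta\log c)$. Since $\varphi\le\sigma$, every observed output satisfies

$$|\dot h^v_u(z)|\le\sigma(z)\left(1+\frac{4L}{\eta\log c}\right).$$

Substituting this bound and (12) into (10) yields

$$v^\top Qv\le(1+2^{d+2}L)\,c^{1-\eta}+c\left(1+\frac{4L}{\eta\log c}\right)^2=c\,(1+o(1)).$$

The result follows from (11) and (13). □

### 4.2. Optimality

Call $\ell:\mathbb R\to[0,\infty)$ a *loss* if it is bounded, continuous, even, and nondecreasing on $[0,\infty)$.

**THEOREM 4.3.** *Let $f^0\in\mathcal B$, let $\rho>0$, and let $\ell$ be a loss. If $\gamma>1/2$, then every sequence of procedures satisfies*

$$\liminf_{c\to\infty}\ \sup_{\|f-f^0\|_{\mathcal B}\le\rho}E_f\{\ell(\sqrt c\,[\check\alpha(c)-\alpha_f])\}\ \ge\ E\{\ell(K\bar\sigma G)\}.$$

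*If $\gamma\le1/2$, the same holds with $\sup\ell$ on the right.*

**Proof:** Let $\gamma>1/2$. The quantity $E\{\ell(y+aG)\}$ is smallest at $y=0$, and its value there is nondecreasing in $a\ge0$. By Lemma 4.2, the risk averaged over the prior is therefore at least $E\{\ell(\sqrt{cV_c}\,G)\}$. By Lemma 4.1 and the boundedness of $\ell$, this average exceeds the supremum in the theorem by at most $o(1)$. The lower limit is thus at least $E\{\ell(KG\int\varphi)\}$.

Because $\sigma$ is Riemann integrable, $\int\varphi$ can be made arbitrarily close to $\bar\sigma$. To do so, take a lower Darboux step function and multiply it by smooth cutoffs inside its cubes. This proves the first claim.

Now let $\gamma\le1/2$, and build the perturbation using any $\gamma'>1/2$ in place of $\gamma$. Lemma 4.1 remains valid, since the norm for $\gamma$ is at most the norm for $\gamma'$. Lemma 4.2 is unchanged. We obtain the bound with $K(\gamma')$ in place of $K$. When (1) is run with exponent $1/2$, every $\tau_j$ is less than one. By continuity, $K(\gamma')\to\infty$ as $\gamma'\downarrow1/2$, which proves the second claim. □

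Let $R(c)$ be the infimum of $\sup_{\mathcal P}E\{[\check\alpha(c)-\alpha]^2\}$ over all randomized methods that adaptively choose runs with total length at most $c$. We can now prove the main result of the paper.

**THEOREM 4.4.** *For the class $\mathcal P$ of Assumption 3.1, with $L$ given by (1),*

$$\lim_{c\to\infty}cR(c)=\begin{cases}(2L+1)^2\,[E\{\sigma(Z)\}]^2&\text{if }\gamma>1/2,\\ \infty&\text{if }\gamma\le1/2.\end{cases}$$

**Proof:** Theorem 3.4 gives the upper bound. For the lower bound, apply Theorem 4.3 with $f^0=0$, $\rho=1$, and $\ell_a(y)=\min\{y^2,a\}$, and let $a\to\infty$. □

The limit theorems of Andradóttir and Glynn (2016) concern a fixed problem, whereas the worst case in Theorem 4.4 may vary with $c$. The next result shows that the bound also applies to fixed problems.

**COROLLARY 4.5.** *For every sequence of procedures, there is a dense set of $f\in\mathcal G$ with the following properties.*

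*(a) If $\gamma>1/2$, then $\limsup_c cE_f\{[\check\alpha(c)-\alpha_f]^2\}\ge K^2\bar\sigma^2$. If $\sqrt c\,[\check\alpha(c)-\alpha_f]$ converges weakly, its limit has second moment at least $K^2\bar\sigma^2$.*

*(b) If $\gamma\le1/2$, then $\sqrt c\,[\check\alpha(c)-\alpha_f]$ is not tight.*

**Proof:** Let $\Lambda_a$ be the lower bound of Theorem 4.3 for the loss $\ell_a$, and let $R_{a,c}(f)$ be the corresponding risk. For fixed $c$, the Kullback–Leibler divergence between the laws of the data under $f$ and $f'$ is $O(\|f-f'\|_{\mathcal B}^2)$. Also, $\ell_a$ is bounded and Lipschitz, and $\alpha_f$ is continuous in $f$. By Pinsker's inequality, $R_{a,c}$ is continuous.

For positive integers $a$ and $n$, the set

$$\{f\in\mathcal G:R_{a,c}(f)\le\Lambda_a-1/n\text{ for all }c\ge n\}$$

is therefore closed. By Theorem 4.3, it contains no ball of $\mathcal B$, so it has empty interior in $\mathcal G$. By Baire's theorem, a dense set of $f\in\mathcal G$ lies outside all these sets. For such $f$, we have $\limsup_cR_{a,c}(f)\ge\Lambda_a$ for every $a$.

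Letting $a\to\infty$ proves (a). In case (b), $\Lambda_a=a$, whereas tightness would imply $\sup_cR_{a,c}(f)/a\to0$ as $a\to\infty$. □

**Remark 4.6.** These bounds describe what Assumption 3.1 can guarantee. They do not preclude better performance from further structure, such as a higher-order bias expansion, or a simulator for which common random numbers couple different runs effectively.

## 5. GENERAL FRAMEWORK

We now drop the Hölder condition and let $Z$ take values in any measurable space. As in Section 5 of Andradóttir and Glynn (2016), an integration rule supplies possibly random locations $Z_1,\dots,Z_m$ and weights $W_1,\dots,W_m$, all depending on $c$. Runs are independent given the rule.

**ASSUMPTION 5.1.**

*(i) For some $\delta\in(0,1)$, the ratio $m/c^\delta$ has a finite positive limit. Also, $0<W_i\le\bar w/m$ for a constant $\bar w$.*

*(ii) $\sum_iW_ir(Z_i)=\alpha+X(c)/g(c)$, where $g$ is deterministic and $X(c)$ is tight.*

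*(iii) For all large $t$ and all $z$, we have $t\operatorname{Var}\{\hat r_t(z)\}\le H$ and $|r_t(z)-r(z)|\le B(z)/t^\gamma$. The variables $B_c^2=\sum_iW_iB(Z_i)^2$ are tight.*

**THEOREM 5.1.** *Suppose that Assumption 5.1 holds with $\gamma>1/2$. For every $\delta\in(0,1)$, there is an estimator $\bar\alpha(c)$ of cost at most $c$, using runs only at $Z_1,\dots,Z_m$, such that*

$$\bar\alpha(c)-\alpha=\frac{X(c)}{g(c)}+O_p(c^{-1/2}).$$

**Proof:** Let $J$ be the least $j\ge0$ with $(2\gamma)^j(1-\delta)\ge1/(2\gamma)$. Put $t_0=\lfloor c/(2m)\rfloor$ and

$$t_j=\left\lceil c^{\min\{(2\gamma)^j(1-\delta),\,1/(2\gamma)\}}\right\rceil,\qquad1\le j\le J.$$

For large $c$, these lengths increase with $j$. They also satisfy $t_J=o(c)$, $t_{j-1}^{-2\gamma}=O(1/t_j)$, and $t_J^{-2\gamma}=O(1/c)$.

Let $W=\sum_iW_i\le\bar w$. Start with $\sum_iW_i\hat r_{t_0}(Z_i)$, which costs at most $c/2$. For each $j=1,\dots,J$, draw $m_j=\lfloor c/(6Jt_j)\rfloor$ independent locations, choosing $Z_i$ with probability $W_i/W$. At each location, subtract the average of $\lceil t_j/t_{j-1}\rceil$ runs of length $t_{j-1}$ from one run of length $t_j$. Add $W$ times the average of these $m_j$ differences to the estimator. Each difference costs at most $3t_j$, so the total cost is at most $c$.

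Condition on the rule. The initial term has variance at most $\bar w^2H/(mt_0)=O(1/c)$. The $j$th correction has variance at most

$$\frac W{m_j}\sum_iW_i\left[\frac{2H}{t_j}+\frac{4B(Z_i)^2}{t_{j-1}^{2\gamma}}\right]\le\frac{C(1+B_c^2)}c.$$

The means telescope to $\sum_iW_ir_{t_J}(Z_i)$. By the Cauchy–Schwarz inequality, this differs from $\sum_iW_ir(Z_i)$ by at most $\sqrt{\bar w}\,B_c\,t_J^{-\gamma}$. Hence $\bar\alpha(c)-\sum_iW_ir(Z_i)$ has conditional second moment at most $C(1+B_c^2)/c$. Chebyshev's inequality and the tightness of $B_c$ complete the proof. □

**Remark 5.2.** Theorem 5.4 of Andradóttir and Glynn (2016) has an additional error term of order $c^{-\gamma(1-\delta)}$. When $b$ has nonzero mean, that term makes $\delta\le(2\gamma-1)/(2\gamma)$ necessary for the canonical rate. Theorem 5.1 removes both the term and the restriction. Beyond their hypotheses, it needs only $\gamma>1/2$ and tightness of $B_c$ for $B=|b|+|e|$, which holds when their coefficients $b$ and $e$ are bounded.

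For example, let $r$ have bounded Hardy–Krause variation, let $B$ be bounded, and use equally weighted points with star discrepancy $O((\log m)^\iota/m^\beta)$, where $\beta>1/2$. Choosing $\delta\in(1/(2\beta),1)$ and applying the Koksma–Hlawka inequality gives the rate $c^{-1/2}$ for every $\gamma>1/2$. In the classical case $\beta=\gamma=1$, this eliminates the logarithmic factor in their Theorem 4.9.

## 6. CONCLUSION

For Hölder response functions and independent runs satisfying Assumption 3.1, we have determined when a Bayesian mean can be estimated at the rate $c^{-1/2}$, and with what variance. The rate is attainable exactly when $\gamma>1/2$. The optimal variance is the Neyman variance multiplied by $(2L+1)^2$, where $L$ counts the bias corrections needed to pass from runs short enough to cover the parameter space to runs long enough to have negligible bias.

These results are asymptotic, and convergence may be slow near a jump of $L$. We have not addressed finite-budget tuning, adaptation to unknown $s$, $q$, and $\gamma$, or the exact rate when $\gamma\le1/2$.
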